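# A Short Proof of Global Convergence of the (1+1) Evolution Strategy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Glasmachers proved that the (1+1) evolution strategy almost surely has a critical limit point, in a sense that applies to measurable objective functions. We give a short, self-contained proof of this theorem in its full generality. The key observation is that in dimension $d$ the $d$-th powers of the step sizes have a finite expected sum, without any continuity or improvability assumption on the objective. The proof consists of one symmetry argument and two telescoping sums. It also yields an explicit hitting time bound, and it extends to functions with plateaus.

## 1 Introduction

An optimization method is globally convergent if it approaches a critical point no matter where it is started. We study this property for the (1+1) evolution strategy (ES) of Rechenberg (1973), in the form given by Kern et al. (2004). The method minimizes $f:\mathbb R^d\to\mathbb R$ by comparing a parent $m_t$ with one Gaussian offspring $x_t$. Its step size $\sigma_t$ grows after a success and shrinks after a failure.

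> **Algorithm 1: (1+1)-ES**
>
> Input: $m_0\in\mathbb R^d$ and $\sigma_0>0$. Parameters: $c_+>0>c_-$. For $t=0,1,2,\dots$:
>
> 1. Draw $z_t\sim\mathcal N(0,I)$ independently of the past, and set $x_t=m_t+\sigma_tz_t$.
> 2. If $f(x_t)\le f(m_t)$, set $m_{t+1}=x_t$ and $\sigma_{t+1}=e^{c_+}\sigma_t$.
> 3. Otherwise, set $m_{t+1}=m_t$ and $\sigma_{t+1}=e^{c_-}\sigma_t$.

Quantitative results for this algorithm often rest on drift analysis, with a potential that penalizes step sizes that are too small or too large. Akimoto et al. (2018) treat the sphere function in this way, and Akimoto et al. (2022) treat functions with geometrically regular sub-level sets. He (2026) obtains global convergence and a complexity bound for functions that are bounded below and have a Lipschitz gradient, using three step size regimes and a coupling with an auxiliary offspring. These results do not cover general measurable objectives.

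For derivative-free methods that test for sufficient decrease there is a well-known shorter route. One first shows that the step size tends to zero, and then that its logarithm would drift upwards if the iterates stayed away from critical points (Bandeira et al., 2014; Gratton et al., 2015). We follow this plan. The device of adding a power of the step size to a measure of progress comes from the same literature (Chen et al., 2018), as does its use for bounding expected stopping times (Blanchet et al., 2019). Diouane et al. (2015) added a sufficient decrease test to evolution strategies in order to prove convergence. Algorithm 1 has no such test, and we show that the plan works without one.

The closest work is Glasmachers (2017), whose main result (Theorem 2 there) we reprove. We know of no other proof in the same generality. From that paper we take the definitions, the idea of measuring progress by the volume of a sub-level set, and the inequality in Lemma 1 below, which we derive by a much shorter argument.

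The original proof uses a theorem on the quantiles of the progress and six lemmas. Its central step shows that, away from critical points, the step size returns infinitely often to a well-adapted interval that moves with the parent. This requires bounds on the ends and the width of the interval, auxiliary independent variables, Hoeffding's inequality, and an analysis of runs of successes and failures to rule out that the interval is always jumped over. None of these is needed here.

Our contributions are the following:

1. we show that $\sum_t\mathbb E[\sigma_t^d]<\infty$ for the unmodified (1+1)-ES;
2. we deduce global convergence from this bound, using only basic properties of expectations.

Section 2 bounds the progress made in one iteration. Section 3 contains the two telescoping sums, and Section 4 states and proves the theorem. Section 5, which is not needed for the proof, treats smooth functions and plateaus. We end with some open questions.

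## 2 Optimization Progress

In this section we relate the progress of the algorithm to its success probability. Let $f$ be Borel measurable, and let $\Lambda$ denote Lebesgue measure.

**Definition 1.** The *spatial suboptimality* and the *success probability* are
$$
V(m):=\Lambda\{u\in\mathbb R^d: f(u)<f(m)\},\qquad
p_f(m,\sigma):=\Pr\big(f(m+\sigma z)<f(m)\big),
$$
where $z\sim\mathcal N(0,I)$.

Both functions are measurable by Tonelli's theorem. We put $q_t:=p_f(m_t,\sigma_t)$ and write $\mathbb E_t$ for the expectation given $z_0,\dots,z_{t-1}$. Throughout, we assume $V(m_0)<\infty$. The deterministic bounds
$$
0\le V(m_t)\le V(m_0),\qquad \sigma_0e^{tc_-}\le\sigma_t\le\sigma_0e^{tc_+}
$$
ensure that all terms of the telescoping sums below are integrable.

Up to a constant factor, the next inequality is part of Corollary 2 of Glasmachers (2017). We prove it by the standard device of exchanging two independent samples.

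**Lemma 1.** *For all $t$,*
$$
\mathbb E_t\big[V(m_t)-V(m_{t+1})\big]\ge\tfrac12\,q_t^2\,\sigma_t^d .
$$

**Proof.** Condition on $z_0,\dots,z_{t-1}$, and let $y$ be an independent copy of the offspring $x=x_t$. The density of $y$ is at most $\sigma_t^{-d}$. Hence, whether or not $x$ is accepted,
$$
\begin{aligned}
V(m_t)-V(m_{t+1})&=\Lambda\{u: f(x)\le f(u)<f(m_t)\}\\
&\ge\sigma_t^d\,\Pr\big(f(x)\le f(y)<f(m_t)\,\big|\,x\big).
\end{aligned}
$$
With probability $q_t^2$, both $x$ and $y$ are strictly better than $m_t$. In that case $f(x)\le f(y)<f(m_t)$ or $f(y)\le f(x)<f(m_t)$. These two events are equally likely, so each has probability at least $q_t^2/2$. Averaging over $x$ gives the claim. ∎

## 3 Success-based Step Size Control

We now show that the step sizes are summable in the $d$-th power, and that this forces the algorithm into states where even a small step has a low success probability.

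In this section the level sets of $f$ have measure zero. Ties then have probability zero, so $q_t$ is the conditional probability of accepting $x_t$. Define the positive constants
$$
\alpha:=e^{dc_+}-e^{dc_-},\qquad \beta:=1-e^{dc_-},\qquad c:=c_+-c_-,
$$
and the *target success probability* $\tau:=-c_-/c\in(0,1)$. The update rule gives
$$
\mathbb E_t\big[\sigma_{t+1}^d-\sigma_t^d\big]=(\alpha q_t-\beta)\,\sigma_t^d, \tag{1}
$$
$$
\mathbb E_t\big[\log\sigma_{t+1}-\log\sigma_t\big]=c\,(q_t-\tau). \tag{2}
$$

The idea of the next lemma is that a step size can be sustained only by frequent successes, and these use up the finite volume $V(m_0)$.

**Lemma 2.** *We have*
$$
\sum_{t=0}^\infty\mathbb E[\sigma_t^d]\le M:=\frac2\beta\Big(\sigma_0^d+\frac{\alpha^2}{\beta}V(m_0)\Big).
$$

**Proof.** Let $\Phi_t:=\sigma_t^d+\frac{\alpha^2}{\beta}V(m_t)\ge0$. By (1) and Lemma 1,
$$
\mathbb E_t[\Phi_t-\Phi_{t+1}]
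\ge\Big(\beta-\alpha q_t+\frac{\alpha^2q_t^2}{2\beta}\Big)\sigma_t^d
=\frac{\beta^2+(\beta-\alpha q_t)^2}{2\beta}\,\sigma_t^d
\ge\frac\beta2\,\sigma_t^d. \tag{3}
$$
Take expectations and sum over $t$. The left-hand side telescopes to at most $\Phi_0=\beta M/2$. ∎

**Lemma 3.** *Let $\tau<p\le1$ and $\varepsilon>0$, and let $T:=\inf\{t:\sigma_t<\varepsilon\text{ and }q_t\le p\}$. Then*
$$
(p-\tau)\,\mathbb E[T]\le\frac M{\varepsilon^d}+\frac1{cd}\log\frac M{\sigma_0^d}.
$$
*In particular, $T$ is almost surely finite.*

**Proof.** For $t<T$ we have $\sigma_t\ge\varepsilon$ or $q_t>p$. Either way,
$$
p-\tau\le(\sigma_t/\varepsilon)^d+(q_t-\tau). \tag{4}
$$
Fix $n\in\mathbb N$, sum (4) over $t<N:=\min\{T,n\}$, and take expectations. The event $\{t<N\}$ is determined by $z_0,\dots,z_{t-1}$, so by (2) we may replace $q_t-\tau$ with $(\log\sigma_{t+1}-\log\sigma_t)/c$ inside the expectation. Telescoping gives
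$$
(p-\tau)\,\mathbb E[N]\le\frac1{\varepsilon^d}\,\mathbb E\Big[\sum_{t<N}\sigma_t^d\Big]+\frac1{cd}\,\mathbb E\Big[\log\frac{\sigma_N^d}{\sigma_0^d}\Big].
$$
By Lemma 2, $\mathbb E\big[\sum_{t\le N}\sigma_t^d\big]\le M$. So the first expectation on the right is at most $M$, and by Jensen's inequality the second is at most $\log(M/\sigma_0^d)$. Now let $n\to\infty$. ∎

## 4 Global Convergence

It remains to locate a limit point of the states provided by Lemma 3. We use the regularity condition of Glasmachers (2017, Definitions 5 and 6).

**Definition 2.** For $p\in(0,1]$ let
$$
\xi_p(m):=\inf\{\sigma>0:p_f(m,\sigma)\le p\}.
$$
We call $f$ *$p$-improvable* on $Y\subset\mathbb R^d$ if there is a lower semi-continuous function $\tilde\xi:Y\to(0,1]$ with $\tilde\xi\le\xi_p$ on $Y$.

**Theorem 1** (Glasmachers, 2017, Theorem 2). *Let $f:\mathbb R^d\to\mathbb R$ be measurable, with all level sets of measure zero. Suppose that the closure $K_0$ of $\{x:f(x)\le f(m_0)\}$ is compact, that $K_1\subset K_0$ is closed, and that $f$ is $p$-improvable on $K_0\setminus K_1$ for some $p>\tau$. Then, almost surely, $K_1$ contains a limit point of $(m_t)_{t\in\mathbb N}$.*

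**Proof.** We have $V(m_0)\le\Lambda(K_0)<\infty$. By Lemma 3, almost surely there is for every $n\ge1$ a time $t_n$ with $\sigma_{t_n}<1/n$ and $q_{t_n}\le p$. In particular $\xi_p(m_{t_n})<1/n$. Since $\sigma_t\ge\sigma_0e^{tc_-}$, we have $t_n\to\infty$. All iterates lie in $K_0$, so after passing to a subsequence, $m_{t_n}$ converges to some $m^*\in K_0$.

Suppose that $m^*\notin K_1$. As $K_1$ is closed, $m_{t_n}\in K_0\setminus K_1$ for all large $n$. Then
$$
0<\tilde\xi(m^*)\le\liminf_{n\to\infty}\tilde\xi(m_{t_n})\le\liminf_{n\to\infty}\xi_p(m_{t_n})=0,
$$
a contradiction. ∎

The standing assumption $\tau<1/2$ of the original paper was not used. The Gaussian distribution entered only through the bound on its density in Lemma 1. The theorem therefore holds for i.i.d. mutations $z_t$ with any density bounded by a constant $D$: define $p_f$ with that distribution, and replace $V$ by $DV$.

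## 5 Case Studies

We apply the argument in two further settings. The first recovers a known result, and the second removes an assumption.

### 5.1 Smooth Functions

The following is Corollary 3 of Glasmachers (2017). It can now be obtained without verifying $p$-improvability.

**Corollary 1.** *Let $f$ be continuously differentiable with level sets of measure zero, let $K_0$ be compact, and let $\tau<1/2$. Then almost surely $\nabla f$ vanishes at some limit point of $(m_t)$.*

**Proof.** Fix $p\in(\tau,1/2)$. The first paragraph of the proof of Theorem 1 gives times $t_n\to\infty$ with $(m_{t_n},\sigma_{t_n})\to(m^*,0)$ and $q_{t_n}\le p$. By the mean value theorem, for every $z\in\mathbb R^d$,
$$
\frac{f(m_{t_n}+\sigma_{t_n}z)-f(m_{t_n})}{\sigma_{t_n}}\longrightarrow\nabla f(m^*)^{\mathsf T}z .
$$
If $\nabla f(m^*)\ne0$, dominated convergence gives $q_{t_n}\to1/2>p$, which is impossible. ∎

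### 5.2 Plateaus

Glasmachers (2017) leaves open the treatment of plateaus, that is, level sets of positive measure. An accepted tie increases the step size without reducing $V$, so Lemma 2 no longer applies. However, as long as $\xi_p(m_t)$ is bounded away from zero, strict improvements account for a fixed fraction of the acceptance probability.

**Theorem 2.** *Theorem 1 remains true without the assumption on the level sets.*

**Proof.** Let $r_t\ge q_t$ be the conditional probability of accepting $x_t$. Lemma 1 made no assumption on level sets, and (1) and (2) hold with $r_t$ in place of $q_t$. Fix $\varepsilon>0$ and let
$$
T:=\inf\big\{t: q_t<p\min\{1,(\varepsilon/\sigma_t)^d\}\big\}.
$$
The function
$$
\sigma\mapsto\sigma^dp_f(m,\sigma)=(2\pi)^{-d/2}\int_{\{f<f(m)\}}e^{-\|u-m\|^2/(2\sigma^2)}\,du
$$
is non-decreasing. So if $T<\infty$, then $p_f(m_T,\min\{\sigma_T,\varepsilon\})<p$, and hence $\xi_p(m_T)\le\varepsilon$.

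Put $L:=\max\{\Lambda(K_0),\varepsilon^d\}$ and $\kappa:=p\varepsilon^d/L$. The density bound gives $r_t\le\min\{1,L/\sigma_t^d\}$, so $q_t\ge\kappa r_t$ for $t<T$. Thus on $\{t<T\}$ inequality (3) holds with $r_t$ in place of $q_t$ for
$$
\Phi_t:=\sigma_t^d+\frac{\alpha^2}{\beta\kappa^2}V(m_t).
$$
Sum it over $t<N:=\min\{T,n\}$, take expectations, and use $\Phi_N\ge\sigma_N^d$ to get $\mathbb E\big[\sum_{t\le N}\sigma_t^d\big]\le2\Phi_0/\beta$. Inequality (4) also holds for $t<T$ with $r_t$ in place of $q_t$. The proof of Lemma 3, with $M=2\Phi_0/\beta$, now shows that $T<\infty$ almost surely.

This argument applies to every initial state $(m,\sigma)$ with $f(m)\le f(m_0)$. By the Markov property, almost surely there is for every $n\ge1$ a time $t_n\ge n$ with $\xi_p(m_{t_n})\le1/n$. We pass to a convergent subsequence and conclude as in Theorem 1. ∎

The theorem does not say that the algorithm leaves a plateau. An interior point of a plateau has $\xi_p=0$, so if it lies in $K_0$, the hypothesis places it in $K_1$.

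## 6 Conclusions and Future Work

Global convergence of the (1+1)-ES does not require showing that the step size is ever well adapted. The finite volume of the initial sub-level set makes $\sigma_t^d$ summable, and this is incompatible with small steps that keep succeeding at a fixed rate above the target. Two questions are not settled by this argument.

- The bound in Lemma 3 is of order $\varepsilon^{-d}$, which is far from the linear convergence known for regular problems. It would be useful to find weak conditions on $f$ under which an equally short argument gives a better rate.
- Theorem 1 provides only a limit point. For $d=1$, Lemma 2 bounds the expected path length by $\sum_t\mathbb E[\sigma_t|z_t|]\le M$, so the whole sequence converges almost surely. For $d\ge2$, summability of $\sigma_t^d$ does not control the path length.
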